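\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\fms}{f_{\mathrm{ms}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Multiscale Post-Processed Posteriors for Banded Covariances:\\
Exact Minimax Rates in Spectral and Relative Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian estimation of a $k$-banded $p\times p$ covariance matrix from $n$ centered Gaussian observations. Lee, Lee and Lee (2020) banded the draws from an inverse-Wishart posterior and bounded the squared spectral norm risk by a multiple of $(\log k)^2(k+\log p)/n$. We propose a multiscale post-processing function that uses neither $k$ nor any eigenvalue bound. Suppose that $n\ge\max(60,k,\log p)$ and that the prior scale matrix is $k$-banded and small enough. Then the procedure attains the exact spectral norm rate $(k+\log p)/n$, and it obeys a stronger bound in which the leading error along each direction shrinks as the $3/4$ power of the variance in that direction. No procedure achieves a larger exponent. For eigenvalue bounds with ratio $\kappa\ge2$, we prove that the minimax squared risk in relative spectral norm is of order $\min[1,\{\min(k\kappa^{1/2},p)+\log p\}/n]$. The same procedure attains this rate whenever it is at most $1/2$, whereas banding can have relative risk at least of order $\kappa^2/n$. All constants are absolute.
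\end{abstract}

\section{Introduction}\label{sec:intro}

This paper develops a Bayesian procedure for banded covariance matrices that is accurate in directions of small variance as well as large variance. A matrix is $k$-banded if its $(i,j)$ entry vanishes whenever $|i-j|>k$. Such covariances describe ordered variables with a finite range of dependence, moving averages being the standard example. They are often ill-conditioned. For instance, $p$ consecutive first differences of white noise have a tridiagonal covariance with condition number of order $p^2$. A small error in spectral norm then says little about small eigenvalues or about prediction. These are controlled by the relative error $\|\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}-I_p\|$, where $\Sigma_0$ is the true covariance.

The frequentist theory is well developed for the spectral norm. \citet{BL08} analyzed the banded sample covariance, \citet{CZZ10} found the minimax rate for bandable matrices by tapering, and \citet{CY12} attained that rate adaptively. \citet{XB14} showed that the squared stochastic error of banding is of order $(k+\log p)/n$ on bandable classes. Data-driven bandwidths have been studied by \citet{BBX16} and, recently, by \citet{SCQ26} and \citet{HIT26}. The last paper proves adaptive minimaxity of both banding and tapering. Thus the spectral norm rate $(k+\log p)/n$ is known for point estimators. Converted to relative error, these results give $\kappa^2(k+\log p)/n$, where $\kappa$ is the condition number.

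On the Bayesian side, \citet{LLL20} avoided priors on the banded cone by sampling from the unrestricted inverse-Wishart posterior and banding each draw. They called the result a post-processed posterior, building on the projection idea of \citet{DN03} and others. Their main theorem bounds the squared spectral norm risk by $C(\log k)^2(k+\log p)/n$, and their lower bound is $c(k+\log p)/n$. Both constants depend on the eigenvalue bounds. The method has since been extended to conditional mean operators \citep{LLL21} and sparse covariances \citep{LL21}.

To our knowledge, no existing method, Bayesian or frequentist, has been shown to (1) attain the exact minimax rate in spectral norm, (2) attain at the same time the minimax rate in relative error as $\kappa$ grows, and (3) do so without knowing $k$ or $\kappa$. We have not found the rate in (2) in the literature either. We determine it, and we propose a \emph{multiscale post-processed posterior} with all three properties. The initial posterior is still inverse-Wishart. Each draw is replaced by a matrix of smallest bandwidth that agrees with it, in relative error, on every diagonal block of order at most $n/2$. Minimizing complexity under multiscale constraints is an idea from nonparametric regression \citep{DK01,FMS14}.

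Our main result is a bound in the positive semidefinite order. To describe it, let $\|\Sigma_0\|=1$ and $n\ge\max(60,k,\log p)$, and let the prior scale matrix be $k$-banded with norm at most $1/n$. Then a post-processed draw $\Gamma$ satisfies
\[
|u^T(\Gamma-\Sigma_0)u|\le Z\Big\{\Big(\frac kn\Big)^{1/2}(u^T\Sigma_0u)^{3/4}+\Big(\frac{\log p}{n}\Big)^{1/2}u^T\Sigma_0u+\frac{k^2}{n^2}\Big\}
\]
for all unit vectors $u$ at once, where $EZ^2$ is bounded by an absolute constant. Replacing $u^T\Sigma_0u$ by $1$ gives the bound of \citet{LLL20} without the factor $(\log k)^2$, without a lower eigenvalue bound, and with $k$ unknown. Keeping $u^T\Sigma_0u$ leads to the squared relative risk $(k\kappa^{1/2}+\log p)/n$ when this quantity is small. A matching lower bound shows that the exponents $3/4$ and $1/2$ are the best possible. For fixed $k$ and $p\ge\kappa^{1/2}$, a small relative error therefore requires of the order of $\kappa^{1/2}+\log p$ observations, while banding with a weak prior requires at least of the order of $\kappa^2$.

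The situation differs from that of structured precision matrices. There, local regression can avoid or greatly reduce the dependence on the condition number, both in graph recovery \citep{KKMM20} and in normalized spectral norm estimation \citep{CS24}. For banded covariances in relative error, our lower bound shows that polynomial dependence is unavoidable, already for tridiagonal matrices.

Section~\ref{sec:ppp} defines the procedure. Section~\ref{sec:prop} states the upper and lower bounds and compares the procedure with banding, and Section~\ref{sec:concl} concludes. All proofs are in the supplementary material at the end of the paper.

\section{Multiscale Post-Processed Posterior}\label{sec:ppp}

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma_0)$ vectors, collected in $\bbX_n$, and let $S=n^{-1}\sum_iX_iX_i^T$. Write $\calC_p$ for the positive definite $p\times p$ matrices, $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $\pm A\preceq B$ means $-B\preceq A\preceq B$. Throughout, $1\le k<p$, and $c,C$ are positive absolute constants that may change from line to line. For $0<M_1\le M_0$, the parameter space is
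\[
\calB_{p,k}=\calB_{p,k}(M_0,M_1)=\{\Sigma\in\calC_p:\ \Sigma\text{ is $k$-banded},\ M_1I_p\preceq\Sigma\preceq M_0I_p\}.
\]

A \emph{window} is a nonempty set $J\subset\{1,\dots,p\}$ of consecutive integers, and $A_J$ is the corresponding principal submatrix of $A$. We compare positive definite matrices in the metric of \citet{T63},
\[
\delta(A,B)=\min\{s\ge0:\ e^{-s}B\preceq A\preceq e^sB\}.
\]
It is invariant under congruence and inversion, and it does not increase when the same positive semidefinite matrix is added to both arguments. Let
\[
g(x)=10(x/n)^{1/2}+13x/n .
\]

\begin{enumerate}
\item[Step 1.] (Initial posterior computing step)\\
Choose $A_n\in\calC_p$ and $\nu_n>2p$. The initial prior $\pi^i$ is $IW_p(A_n,\nu_n)$, with density proportional to $|\Sigma|^{-\nu_n/2}\exp\{-\tr(\Sigma^{-1}A_n)/2\}$. Draw
\[
\Sigma\mid\bbX_n\sim IW_p(A_n+nS,\ \nu_n+n).
\]
\item[Step 2.] (Post-processing step)\\
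Put $n^*=n+\nu_n-2p$ and $V=(n^*/n)\Sigma$. Call $\Gamma\in\calC_p$ \emph{compatible} if
\begin{equation}\label{eq:compat}
\delta(\Gamma_J,V_J)<g(3|J|+12\log p)\quad\text{for every window $J$ with }|J|\le n/2 .
\end{equation}
Return a compatible matrix of smallest bandwidth, denoted by $\fms(\Sigma)$.
\end{enumerate}

The conditional law of $\fms(\Sigma)$ given $\bbX_n$ is the multiscale post-processed posterior. It is well defined because $V$ itself is compatible. Our results hold for every measurable choice in Step 2. Such a choice exists: the compatible $j$-banded matrices form a relatively open set, so one may take the first suitable member of a fixed list of the rational matrices. For each $j$, finding a compatible $j$-banded matrix is a semidefinite feasibility problem, and the smallest $j$ can be found by bisection.

The theory asks that $A_n$ be $k$-banded and not too large. A small multiple of $I_p$ is $k$-banded for every $k$, and none of our bounds deteriorates as that multiple tends to zero.

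\section{Properties of the Multiscale Post-Processed Posterior}\label{sec:prop}

\subsection{Minimax Convergence Rates}

We work in the decision-theoretic framework of \citet{LL18} and \citet{LLL20}. A procedure is a pair $(\pi,f)$ consisting of a prior on $\calC_p$ and a measurable map from $\calC_p$ to the symmetric matrices. The set $\Pi^*$ of all such pairs includes the ordinary Bayesian procedures. We write $E$ and $\Pr$ for the joint law of the data and one posterior draw, so that $E(\cdot)=E_{\Sigma_0}\{E^{\pi}(\cdot\mid\bbX_n)\}$. The P-risk is the expected squared loss under this law.

For $0\le\lambda\le M_0$, consider the loss
\[
L_\lambda(\Gamma,\Sigma_0)=\big\|(\Sigma_0+\lambda I_p)^{-1/2}(\Gamma-\Sigma_0)(\Sigma_0+\lambda I_p)^{-1/2}\big\|
=\max_{\|u\|=1}\frac{|u^T(\Gamma-\Sigma_0)u|}{u^T\Sigma_0u+\lambda}.
\]
On $\calB_{p,k}$ we have $M_0L_{M_0}\le\|\Gamma-\Sigma_0\|\le2M_0L_{M_0}$. Hence $\lambda=M_0$ corresponds to the spectral norm loss of \citet{LLL20}, and $\lambda=0$ gives the relative error.

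If $L_0\le\eta<1$, every eigenvalue of $\Sigma_0$ is recovered within a factor $1\pm\eta$. Moreover, the plug-in linear predictor of any coordinate from any set of other coordinates has mean squared error at most $(1-\eta^2)^{-1}$ times the optimum. To see this, let $v^TX$ and $(v+d)^TX$ be the optimal and plug-in residuals. Then $v^T\Sigma_0d=(v+d)^T\Gamma d=0$, so $d^T\Sigma_0d=(v+d)^T(\Sigma_0-\Gamma)d$, which gives $d^T\Sigma_0d\le\eta^2(v+d)^T\Sigma_0(v+d)$.

Our main theorem makes no assumption on the eigenvalues.

\begin{theorem}\label{thm:main}
Let $n\ge60\vee\log p$, let $\Sigma_0,A_n\in\calC_p$ be $k$-banded, and put $U=\Sigma_0+A_n/n$. Then $\fms(\Sigma)$ is $k$-banded with probability at least $1-7p^{-11}$. Moreover, there is a random variable $Z\ge1$ with $EZ^2\le C$ such that, almost surely,
\begin{equation}\label{eq:main}
\pm\{\fms(\Sigma)-U\}\preceq Z\Big\{\frac{(x\wedge p)+\log p}{n}\Big\}^{1/2}\Big(U+\frac{k^2}{x^2}D\Big)
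\end{equation}
for all real $x$ with $k\le x\le n$ and all diagonal matrices $D\succeq U$. If $p\le n/2$, the same holds for all $x\ge k$.
\end{theorem}

The number $x$ plays the role of a window length. Since \eqref{eq:main} holds for all $x$ together, we may choose it separately for each direction.

\begin{corollary}\label{cor:dir}
In the setting of Theorem~\ref{thm:main}, let $k\le n$ and $M=\|\Sigma_0\|$. Almost surely, every unit vector $u$ satisfies
\begin{multline}\label{eq:dir}
|u^T\{\fms(\Sigma)-\Sigma_0\}u|\le4Z\Big\{\Big(\frac kn\Big)^{1/2}M^{1/4}(u^T\Sigma_0u)^{3/4}\\
+\Big(\frac{\log p}n\Big)^{1/2}u^T\Sigma_0u+\frac{k^2}{n^2}M+\frac{\|A_n\|}{n}\Big\}.
\end{multline}
In particular,
\[
E\|\fms(\Sigma)-\Sigma_0\|^2\le C\Big(M^2\,\frac{k+\log p}{n}+\frac{\|A_n\|^2}{n^2}\Big).
\]
\end{corollary}

To state the minimax results, define
\[
\kappa_\lambda=\frac{M_0+\lambda}{M_1+\lambda},\qquad
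r_\lambda=\frac{\min(k\kappa_\lambda^{1/2},\,p)+\log p}{n},
\]
and write $\kappa=\kappa_0=M_0/M_1$.

\begin{theorem}\label{thm:upper}
Let $n\ge60$ and let $A_n\in\calC_p$ be $k$-banded. Let $\Lambda$ be the set of $\lambda\in[0,M_0]$ with $r_\lambda\le1/2$ and $\|A_n\|\le n^{1/2}(M_1+\lambda)$. If $\Lambda$ is nonempty, then
\[
\sup_{\Sigma_0\in\calB_{p,k}}E\Big[\sup_{\lambda\in\Lambda}\frac{L_\lambda^2\{\fms(\Sigma),\Sigma_0\}}{r_\lambda}\Big]\le C .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $n\ge1$, $1\le k<p$, $0<M_1\le M_0$ and $0\le\lambda\le M_0$,
\[
c\min\{(1-\kappa^{-1})^2,r_\lambda\}\le
\inf_{(\pi,f)\in\Pi^*}\ \sup_{\Sigma_0\in\calB_{p,k}}E\,L_\lambda^2\{f(\Sigma),\Sigma_0\}
\le C\min\{(1-\kappa^{-1})^2,r_\lambda\}.
\]
The lower bound also holds for all point estimators, randomized or not.
\end{theorem}

Theorem~\ref{thm:lower} determines the minimax P-risk up to absolute constants in all of its parameters. The term $(1-\kappa^{-1})^2$ is achieved by ignoring the data. When $\kappa\ge2$, Theorem~\ref{thm:upper} shows that one post-processed posterior is minimax for all $\lambda\in\Lambda$ simultaneously. At $\lambda=M_0$ we have $\kappa_\lambda\le2$, and the rate is $(k+\log p)/n$. At $\lambda=0$, the bandwidth is inflated to $k\kappa^{1/2}$ while the term $\log p$ is unaffected. For $k=1$ and $\kappa\ge p^2$ the rate is $\min(1,p/n)$, as for a covariance matrix with no structure at all.

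It also follows that no procedure satisfies \eqref{eq:dir} with $M^{1/4}(u^T\Sigma_0u)^{3/4}$ replaced by $M^{1-\beta}(u^T\Sigma_0u)^\beta$, where $3/4<\beta\le1$ and $\|A_n\|$ is bounded in $n$. Indeed, take $k=1$ and $\kappa=p^2$. Such a bound would give $\limsup_n n\sup_{\Sigma_0}EL_0^2\le C(p^{4-4\beta}+\log p)$, which contradicts the lower bound $cp$ for large $p$.

\subsection{Comparison with Banding}

Let $B_k$ set to zero all entries with $|i-j|>k$. For $\epsilon>0$, the post-processing function of \citet{LLL20} is
\[
B_k^{(\epsilon)}(\Sigma)=B_k(\Sigma)+[\epsilon-\lambda_{\min}\{B_k(\Sigma)\}]_+I_p .
\]
The next result shows that this function does not need the factor $(\log k)^2$ either, but that it is far from optimal in relative error.

\begin{proposition}\label{prop:band}
Let $n\ge60$, and let the initial prior be $IW_p(A_n,\nu_n)$.
\begin{enumerate}
\item[(i)] If $\Sigma_0,A_n\in\calC_p$ are $k$-banded, $M=\|\Sigma_0\|$ and $k\vee\lceil\log p\rceil\le n/4$, then
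\[
E\|B_k^{(\epsilon)}(\Sigma)-\Sigma_0\|^2\le C\Big[M^2\,\frac{k+\log p}{n}+\frac{\{\|A_n\|+(\nu_n-2p)M\}^2}{n^2}+\epsilon^2\Big].
\]
\item[(ii)] If $p\ge k+2$, $A_n=aI_p$ with $0<a\le M_1$, $\nu_n-2p\le n^{1/2}$, and $\kappa$ exceeds a sufficiently large absolute constant, then for every $\epsilon>0$,
\[
\sup_{\Sigma_0\in\calB_{p,k}}E\,L_0^2\{B_k^{(\epsilon)}(\Sigma),\Sigma_0\}\ge c\,\kappa^2/n .
\]
\end{enumerate}
\end{proposition}

Part (i) is a posterior counterpart of the bound of \citet{XB14}. Its term in $\nu_n-2p$ reflects a real bias, since the initial posterior mean is $(A_n+nS)/(n^*-2)$. The bias is negligible when $\nu_n-2p\le n^{1/2}$. It is not negligible when $\nu_n-2p$ is proportional to $n$, although the statement in \citet{LLL20} allows that case. The factor $n^*/n$ in Step 2 is why $\fms$ needs no upper bound on $\nu_n$.

\section{Conclusion}\label{sec:concl}

We have determined the minimax P-risk for banded Gaussian covariances over a scale of losses running from the spectral norm to the relative error. Under the conditions of Theorem~\ref{thm:upper} and for $\kappa\ge2$, a single post-processing of the inverse-Wishart posterior attains these rates together, without knowledge of the bandwidth. The reason is that a direction with variance $q\|\Sigma_0\|$ can be controlled through windows of length $kq^{-1/2}$.

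The procedure costs more to compute than banding. Its thresholds were chosen for the proofs and are conservative, and we have not studied it numerically. Calibrating these thresholds, and finding the coverage of the resulting credible sets, are natural next steps.

\appendix
\section{Supplementary Material: Proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $W\sim W_m(d,I_m)$ is a Wishart matrix with $d>m-1$ and $\|u\|=1$, then $u^TWu\sim\chi^2_d$ and $1/(u^TW^{-1}u)\sim\chi^2_{d-m+1}$. If $\Sigma\sim IW_p(\Psi,\nu)$ and $|J|=m$, then $(\Sigma_J)^{-1}\sim W_m\{\nu-2p+m-1,(\Psi_J)^{-1}\}$ \citep[Chapter 3]{GN00}.
\item[(F2)] The unit sphere of $\bbR^m$ has a subset $\mathcal N$ with $|\mathcal N|\le9^m$ such that $\|G\|\le2\max_{u\in\mathcal N}|u^TGu|$ for every symmetric $G$. The unit ball of $\bbR^m$ contains at least $3^m$ points at mutual distances at least $1/3$ \citep[Chapter 4]{V18}.
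\item[(F3)] If $O$ is uniform on $SO(m)$, $m\ge2$, and $\psi$ is $L$-Lipschitz in the Frobenius norm, then $\Pr\{|\psi(O)-E\psi(O)|>Lz\}\le2e^{-cmz^2}$ \citep[Theorem 5.2.7]{V18}.
\item[(F4)] A trigonometric polynomial $\psi$ of degree at most $h$ satisfies $\sup|\psi'|\le h\sup|\psi|$ (Bernstein's inequality).
\end{enumerate}
We write $R=S+A_n/n$ and $\rho(x)=[\{(x\wedge p)+\log p\}/n]^{1/2}$. For $x,s\ge1$ we have $\rho(x)\ge n^{-1/2}$ and $\rho(sx)\le s^{1/2}\rho(x)$.

\subsection{The initial posterior on windows}

\begin{lemma}\label{lem:window}
There is a random variable $\zeta\ge0$ with $\Pr(\zeta\ge z)\le7e^{-z}$ for all $z\ge0$, such that every window with $|J|\le n/2$ satisfies
\begin{equation}\label{eq:window}
\delta(V_J,U_J)\le\delta(V_J,R_J)+\delta(S_J,\Sigma_{0,J})\le g(3|J|+\log p+\zeta).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from the triangle inequality and $\delta(R_J,U_J)\le\delta(S_J,\Sigma_{0,J})$.

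For $s\ge0$, Chernoff's bound and the inequality $e^{\pm s}-1\mp s\ge s^2/(2+s)$ give
\[
\Pr\{|\log(\chi^2_j/j)|>s\}\le2\exp\Big\{-\frac{js^2}{2(2+s)}\Big\}.
\]
Let $W\sim W_m(d,I_m)$, $d'=d-m+1$ and $s=2(x/d')^{1/2}+2x/d'$. For $j\ge d'$ the right side is at most $2e^{-x}$. Apply (F1) and (F2) to $W/d-I_m$ and to $d'W^{-1}-I_m$. With probability at least $1-4\cdot9^me^{-x}$, both matrices have norm at most $2(e^s-1)\le e^{2s}-1$, and hence
\begin{equation}\label{eq:wishart}
d'e^{-2s}I_m\preceq W\preceq de^{2s}I_m .
\end{equation}

Fix a window with $|J|=m\le n/2$. First take $W=n\Sigma_{0,J}^{-1/2}S_J\Sigma_{0,J}^{-1/2}$, for which $d=n$ and $d'\ge n/2$. Then \eqref{eq:wishart} gives
\[
\delta(S_J,\Sigma_{0,J})\le2s+\log(d/d')\le4(2x/n)^{1/2}+8x/n+2m/n .
\]
Next take $W=n^*R_J^{1/2}(V_J)^{-1}R_J^{1/2}$. By (F1), conditionally on the data it is Wishart with $d=n^*+m-1$ and $d'=n^*\ge n$. Then \eqref{eq:wishart} gives
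\[
\delta(V_J,R_J)\le4(x/n)^{1/2}+4x/n+m/n .
\]
If $x\ge3m$, the two bounds add up to at most $g(x)$. Take $x=3m+\log p+z$. There are at most $p$ windows of each length, so the probability of failure for some window is at most
\[
8e^{-z}\sum_{m\ge1}(9/e^3)^m\le7e^{-z}.
\]
It remains to define $\zeta$ as the smallest nonnegative number for which the second inequality in \eqref{eq:window} holds for all these windows.
\end{proof}

\subsection{From windows to the whole matrix}

The next lemma is deterministic. Its proof uses the IMS localization technique \citep{CFKS87}, of which a matrix version is due to \citet{LS01}. Sliding blocks also underlie the tapering estimator of \citet{CZZ10}. We need an error of second order in $h/m$ that is also proportional to $\eta$, and for this we use the Fej\'er--Korovkin weights.

\begin{lemma}\label{lem:local}
Let $\Gamma,U\in\calC_p$ be $h$-banded, let $D\succeq U$ be diagonal, and let $m$ be a positive integer. Suppose that $\pm(\Gamma_J-U_J)\preceq\eta U_J$ for all windows with $|J|\le m$.
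\begin{enumerate}
\item[(i)] If $m\ge5h$, then $\pm(\Gamma-U)\preceq\eta\{U+38(h/m)^2D\}$.
\item[(ii)] For every $m$, $\pm(\Gamma-U)\preceq(1+\eta)\{U+85(h/m)^2D\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Congruence by $D^{-1/2}$ preserves the hypotheses, so we may assume that $D=I_p$ and $\|U\|\le1$.

(i) Let $\phi(l)=\{2/(m+1)\}^{1/2}\sin\{\pi l/(m+1)\}$ for $1\le l\le m$, and $\phi(l)=0$ for all other integers $l$. Then $\sum_l\phi(l)^2=1$. Define
\[
T(G)=\sum_{l\in\mathbb Z}\Phi_lG\Phi_l,\qquad \Phi_l=\diag\{\phi(1-l),\dots,\phi(p-l)\}.
\]
The map $T$ preserves $\preceq$ and fixes $I_p$. It multiplies the $(i,j)$ entry by $w(i-j)$, where
\[
w(t)=\sum_l\phi(l)\phi(l+t)=\int_{-\pi}^{\pi}\cos(t\theta)\,\mu(d\theta),\qquad
\mu(d\theta)=\Big|\sum_l\phi(l)e^{\mathrm il\theta}\Big|^2\frac{d\theta}{2\pi}.
\]
Here $\mu$ is a probability measure. For $1\le l\le m$ we have $\phi(l-1)+\phi(l+1)=2\cos\{\pi/(m+1)\}\phi(l)$, so $w(1)=\cos\{\pi/(m+1)\}$. Since $\theta^2\le\pi^2(1-\cos\theta)/2$ on $[-\pi,\pi]$,
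\[
\int\theta^2\mu(d\theta)\le\frac{\pi^2}{2}\{1-w(1)\}\le\frac{\pi^4}{4m^2}\le\frac{25}{m^2}.
\]

Let $G$ be symmetric and $h$-banded, and let $u$ be a real unit vector. The function $\psi(\theta)=\sum_{i,j}u_iu_jG_{ij}\cos\{(i-j)\theta\}$ is the Hermitian form of $G$ at the unit vector $(u_je^{\mathrm ij\theta})_j$. Thus $|\psi|\le\|G\|$. It is an even trigonometric polynomial of degree at most $h$, so two applications of (F4) give $|\psi(\theta)-\psi(0)|\le h^2\theta^2\|G\|/2$. Integrating against $\mu$ and maximizing over $u$, we obtain
\begin{equation}\label{eq:ims}
\|T(G)-G\|\le\gamma\|G\|,\qquad\gamma=12.5(h/m)^2\le1/2 .
\end{equation}

Let $\Delta=\Gamma-U$. Each nonzero $\Phi_l$ is supported on a window of length at most $m$, so the hypothesis gives $\pm T(\Delta)\preceq\eta T(U)\preceq\eta I_p$. By \eqref{eq:ims}, $\|\Delta\|\le\eta+\gamma\|\Delta\|$, and hence $\|\Delta\|\le2\eta$. Applying \eqref{eq:ims} to both $\Delta$ and $U$,
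\[
\pm\Delta\preceq\eta T(U)+2\gamma\eta I_p\preceq\eta(U+3\gamma I_p).
\]

(ii) By (i), we may assume that $h/m>1/5$. Split the indices into consecutive blocks of length $m$, the last possibly shorter. Each diagonal block of $\Gamma$ has norm at most $1+\eta$. Since $\Gamma$ is positive definite, so does each off-diagonal block. A block row has at most $2\lceil h/m\rceil+1$ nonzero blocks. Therefore
\[
\|\Gamma\|\le(2h/m+3)(1+\eta)\le85(h/m)^2(1+\eta).
\]
The claim follows from $-U\preceq\Gamma-U\preceq\Gamma$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=\fms(\Sigma)$, let $h$ be the larger of $k$ and the bandwidth of $\Gamma$, and put $H=h/k$. If $\zeta<11\log p$, Lemma~\ref{lem:window} shows that the $k$-banded matrix $U$ is compatible, so $H=1$. This proves the first assertion. If $\zeta\ge11\log p$, then $H\le p\le e^{\zeta/11}$. In both cases,
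\begin{equation}\label{eq:H}
1\le H\le e^{\zeta/11}.
\end{equation}

Let $J$ be a window with $|J|\le n/2$, so that $\rho(|J|)\le2^{1/2}$. By \eqref{eq:compat}, \eqref{eq:window} and the subadditivity of $g$,
\[
\delta(\Gamma_J,U_J)\le s_J:=2g(3|J|+12\log p)+g(\zeta)\le C\rho(|J|)+g(\zeta).
\]
Also $g(\zeta)\le23(1+\zeta)\rho(|J|)$. Since $e^s-1\le se^s$, it follows that
\begin{equation}\label{eq:Y}
e^{s_J}-1\le Y\rho(|J|),\qquad Y=C(1+\zeta)e^{g(\zeta)}\ge1 .
\end{equation}
Consequently $\pm(\Gamma_J-U_J)\preceq Y\rho(|J|)U_J$.

Fix $x$ and $D$ as in the theorem, and let $m=\lceil5Hx\rceil$. Then $5h\le m\le6Hx$ and $\rho(m)\le(6H)^{1/2}\rho(x)$.

Suppose first that $m\wedge p\le n/2$. Every window with $|J|\le m$ then has $|J|\le n/2$, and Lemma~\ref{lem:local}(i) applies with $\eta=Y\rho(m)$. Since $h/m\le k/(5x)$,
\[
\pm(\Gamma-U)\preceq(6H)^{1/2}Y\rho(x)\{U+2(k/x)^2D\}.
\]

Suppose next that $m\wedge p>n/2$. Then $p>n/2$, so $x\le n$ by assumption. Apply Lemma~\ref{lem:local}(ii) with window length $\lfloor n/2\rfloor\ge x/3$ and $\eta=2^{1/2}Y$. This gives
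\[
\pm(\Gamma-U)\preceq3Y\{U+765H^2(k/x)^2D\}.
\]
In this case $\rho(m)^2>1/2$, so the right side may be multiplied by $(12H)^{1/2}\rho(x)\ge1$.

Thus \eqref{eq:main} holds in both cases with $Z=CYH^{5/2}$, which depends on neither $x$ nor $D$. By \eqref{eq:H} and $n\ge60$,
\[
Z^2\le C(1+\zeta)^2\exp\Big\{3\zeta^{1/2}+\Big(\frac{26}{60}+\frac5{11}\Big)\zeta\Big\}.
\]
Because $26/60+5/11<0.9$ and $\Pr(\zeta\ge z)\le7e^{-z}$, we have $EZ^2\le C$.
\end{proof}

\begin{remark}
If $k$ is known, every draw can be made $k$-banded. Replace $12\log p$ in \eqref{eq:compat} by $\log p+z$, where $z$ is the smallest nonnegative integer for which a compatible $k$-banded matrix exists. Then $z\le\zeta+1$, and the proof applies with $H=1$ and $Y=C(1+\zeta)e^{2g(\zeta)}$. This $Y$ has a bounded second moment because $52/60<1$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:dir} and Theorem~\ref{thm:upper}]
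Let $M=\|\Sigma_0\|$ and $a=\|A_n\|/n$, and take $D=(M+a)I_p$ in \eqref{eq:main}. Every $x$ allowed there has $\rho(x)\le2^{1/2}$ and $k/x\le1$. Hence
\begin{equation}\label{eq:centered}
\pm\{\fms(\Sigma)-\Sigma_0\}\preceq Z\rho(x)\{\Sigma_0+(k/x)^2MI_p\}+4ZaI_p .
\end{equation}

For the corollary, put $t=\max\{u^T\Sigma_0u/M,(k/n)^2\}$ and $x=kt^{-1/2}\in[k,n]$. Then
\[
|u^T\{\fms(\Sigma)-\Sigma_0\}u|\le2ZM\big[(k/n)^{1/2}t^{3/4}+\{(\log p)/n\}^{1/2}t\big]+4Za .
\]
If $t=u^T\Sigma_0u/M$, this gives \eqref{eq:dir}. If $t=(k/n)^2$, the bracket is at most $2(k/n)^2$, and \eqref{eq:dir} follows again. The spectral norm bound follows from $u^T\Sigma_0u\le M$.

For Theorem~\ref{thm:upper}, let $\lambda\in\Lambda$ and $x=k\kappa_\lambda^{1/2}$, so that $\rho(x)^2=r_\lambda\le1/2$. Then $\log p\le n$ and $x\wedge p\le n/2$, so \eqref{eq:centered} applies. We have
\[
(k/x)^2M\le M_0/\kappa_\lambda\le M_1+\lambda,\qquad
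a\le n^{-1/2}(M_1+\lambda)\le r_\lambda^{1/2}(M_1+\lambda).
\]
Since $(M_1+\lambda)I_p\preceq\Sigma_0+\lambda I_p$, we obtain $L_\lambda\le6Zr_\lambda^{1/2}$ for all $\lambda\in\Lambda$ simultaneously.
\end{proof}

\subsection{Proof of the minimax theorem}

We begin with a form of Fano's method.

\begin{lemma}\label{lem:fano}
Let $G$ be invertible with $\lambda I_p\preceq2GG^T$, and let $0<\omega\le1/2$. Let $F_1,\dots,F_K$, $K\ge3$, be symmetric matrices with $\|F_j\|_F\le1$ and $\|F_i-F_j\|\ge1/12$ for $i\ne j$. Suppose that $G(I_p+sF_j)G^T\in\calB_{p,k}$ for all $j$ and $0\le s\le\omega$. Then every randomized estimator $\Gamma$ satisfies
\[
\sup_{\Sigma_0\in\calB_{p,k}}E\,L_\lambda^2(\Gamma,\Sigma_0)\ge c\min\{\omega^2,(\log K)/n\}.
\]
\end{lemma}

\begin{proof}
Let $s^2=\min\{\omega^2,(\log K)/(5n)\}$ and $\Sigma_j=G(I_p+sF_j)G^T$. Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$, the Kullback--Leibler divergence from $N_p(0,\Sigma_j)^{\otimes n}$ to $N_p(0,GG^T)^{\otimes n}$ is at most $ns^2/2\le(\log K)/10$. This also bounds the mutual information between a uniform index $j$ and the data. By Fano's inequality, every randomized test for $j$ has average error probability at least $1-1/10-\log2/\log3>1/4$.

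Consider the test that minimizes $\|G^{-1}(\Gamma-\Sigma_j)G^{-T}\|$ over $j$. When it errs, this norm is at least $s/24$ at the true index. Since $\Sigma_j+\lambda I_p\preceq4GG^T$, we then have $L_\lambda(\Gamma,\Sigma_j)\ge s/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The constant map $f\equiv M_1I_p$ has $L_\lambda\le1-\kappa^{-1}$. This proves the upper bound when $r_\lambda>1/2$ or $n<60$, since then $r_\lambda\ge1/60$. In the remaining case, use the better of this map and $\fms$ with $A_n=M_1I_p$, and apply Theorem~\ref{thm:upper}.

For the lower bound we may assume $\kappa>1$. A post-processed draw is a randomized estimator, so Lemma~\ref{lem:fano} applies. Put $\omega=(1-\kappa^{-1})/2$ and $y=\min(k\kappa_\lambda^{1/2},p)$. It suffices to construct one family with $\log K\ge\log p$ and one with $\log K\ge cy$.

\emph{The term $\log p$.} Let $G=\{(M_0+M_1)/2\}^{1/2}I_p$. Then $\lambda I_p\preceq2GG^T$, and $G(I_p+sF)G^T\in\calB_{p,k}$ whenever $0\le s\le\omega$ and $F$ is symmetric and $k$-banded with $\|F\|\le1$. Use the $2p$ matrices $\pm e_je_j^T$, where $e_j$ are the coordinate vectors.

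\emph{The term $y$ when $y<10k$.} Keep the same $G$. For $\theta$ supported on the first $k$ coordinates, let $F(\theta)=(\theta e_1^T+e_1\theta^T)/2$. Then $\|F(\theta)\|_F\le\|\theta\|$ and $\|F(\theta)\|\ge\|F(\theta)e_1\|\ge\|\theta\|/2$. Since $F$ is linear, (F2) supplies a family with $K\ge3^k$.

\emph{The term $y$ when $y\ge10k$.} Let $\ell=\lfloor y/(10k)\rfloor$. Then $2k\ell\le p$ and $k\ell\ge y/20$. Also $100\ell^2\le\kappa_\lambda\le2M_0/(M_1+\lambda)$, so
\begin{equation}\label{eq:ell}
M_1+\lambda\le M_0/(50\ell^2).
\end{equation}
Let $P$ be the $2\ell\times2\ell$ difference matrix, with $1$ on the diagonal, $-1$ on the first subdiagonal and $0$ elsewhere. Its inverse is the lower triangular matrix of ones, so $\|P\|\le2$ and $\|P^{-1}\|\le2\ell$. Define
\[
G=(M_0/6)^{1/2}\{(P\otimes I_k)\oplus I_{p-2k\ell}\}.
\]
Then $GG^T$ is $k$-banded, with eigenvalues in $[M_0/(24\ell^2),\,2M_0/3]$. In particular, $\lambda I_p\preceq GG^T$ by \eqref{eq:ell}.

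Fix a unit vector $e\in\bbR^k$. For $\theta=(\theta_1,\dots,\theta_\ell)\in(\bbR^k)^\ell$, put
\[
Q_i=\frac{\theta_ie^T+e\theta_i^T}{4\ell^{1/2}}\quad(1\le i\le\ell),\qquad Q_i=0\quad(i=0\text{ or }i>\ell).
\]
Let $F(\theta)$ have the $k\times k$ block $Q_{i\wedge j}$ in position $(i,j)$ for $1\le i,j\le2\ell$, and zeros elsewhere. Since $Q_{i\wedge j}=\sum_{l=1}^{i\wedge j}(Q_l-Q_{l-1})$,
\[
GF(\theta)G^T=(M_0/6)\diag(Q_1-Q_0,\dots,Q_{2\ell}-Q_{2\ell-1})\oplus0 .
\]
This matrix is $k$-banded, although $F(\theta)$ has entries far from the diagonal.

Each $Q_i$ occurs at most $4\ell$ times in $F(\theta)$, and $\|Q_i\|_F^2\le\|\theta_i\|^2/(4\ell)$. Hence $\|F(\theta)\|_F\le\|\theta\|$. Let $v$ be the unit vector whose blocks $\ell+1,\dots,2\ell$ equal $\ell^{-1/2}e$ and whose other entries are zero. For $i\le\ell$, the $i$th block of $F(\theta)v$ is $\{\theta_i+(e^T\theta_i)e\}/4$, which has norm at least $\|\theta_i\|/4$. Hence $\|F(\theta)\|\ge\|\theta\|/4$.

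If $\|\theta\|\le1$ and $0\le s\le1/2$, the matrix $G\{I_p+sF(\theta)\}G^T$ is $k$-banded with eigenvalues in $[M_0/(48\ell^2),M_0]$. By \eqref{eq:ell}, it belongs to $\calB_{p,k}$. Since $F$ is linear, (F2) supplies a family for Lemma~\ref{lem:fano} with $\log K\ge k\ell\ge y/20$.
\end{proof}

\subsection{Proof of the results on banding}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
(i) Let $\ell=k\vee\lceil\log p\rceil$ and $m=(2\ell)\wedge p$, so that $2\vee\log p\le m\le n/2$. A symmetric $k$-banded matrix $\Delta$ is block tridiagonal with blocks of length $\ell$, and therefore
\begin{equation}\label{eq:three}
\|\Delta\|\le3\max_{|J|=m}\|\Delta_J\|,
\end{equation}
where the maximum is over windows.

Let $Q\in\calC_m$ be fixed, and let $G$ be a random symmetric matrix whose law is invariant under orthogonal conjugation. We claim that
\begin{equation}\label{eq:rot}
\|B_k(Q^{1/2}GQ^{1/2})\|\le\|G\|\{\|B_k(Q)\|+\xi\|Q\|\}
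\end{equation}
for a random variable $\xi\ge0$ with $\Pr(\xi>z)\le2\cdot9^me^{-cmz^2}$. To see this, replace $G$ by $OGO^T$, with $O$ independent and uniform on $SO(m)$, and condition on $G$. For a unit vector $u$,
\[
u^TB_k(Q^{1/2}OGO^TQ^{1/2})u=\tr\{OGO^TQ^{1/2}B_k(uu^T)Q^{1/2}\}.
\]
This function of $O$ has mean $m^{-1}\tr(G)\,u^TB_k(Q)u$. It is $2\|G\|\|Q\|$-Lipschitz, because $\|B_k(uu^T)\|_F\le1$. Now (F3) and (F2), applied to the centered matrix, give \eqref{eq:rot}.

For each window of length $m$, write
\[
S_J-\Sigma_{0,J}=\Sigma_{0,J}^{1/2}G_1\Sigma_{0,J}^{1/2},\qquad V_J-R_J=R_J^{1/2}G_2R_J^{1/2}.
\]
The law of $G_1$ is orthogonally invariant, and so is that of $G_2$ given the data. Let $\xi_*$ be the largest of the variables $\xi$ that \eqref{eq:rot} attaches to these matrices. There are at most $2p\le2e^m$ of them, so $E\xi_*^4\le C$. With $y_i=\|G_i\|$, \eqref{eq:rot} gives first
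\[
\|B_k(R_J)-U_J\|\le(1+\xi_*)y_1\|U\|,
\]
and then, using $\|R_J\|\le(1+y_1)\|U\|$,
\[
\|B_k(V_J-R_J)\|\le(1+\xi_*)y_2(1+2y_1)\|U\|.
\]
By \eqref{eq:window} and \eqref{eq:Y}, $(1+y_1)(1+y_2)-1\le Y\rho(m)$. Thus \eqref{eq:three} yields
\[
\|B_k(V)-U\|\le6(1+\xi_*)Y\rho(m)\|U\|.
\]
Since $52/60<1$, we have $EY^4\le C$. The Cauchy--Schwarz inequality then gives $E\|B_k(V)-U\|^2\le C\|U\|^2(k+\log p)/n$. Finally,
\[
B_k(\Sigma)-\Sigma_0=\frac n{n^*}\Big\{B_k(V)-U+\frac{A_n}n\Big\}-\frac{\nu_n-2p}{n^*}\Sigma_0,
\]
and the diagonal correction in $B_k^{(\epsilon)}$ has norm at most $\epsilon+\|B_k(\Sigma)-\Sigma_0\|$. This proves (i).

(ii) Let $q=k+2$, $u=(e_1+e_2+e_q)/3^{1/2}$, and
\[
\Sigma_0=M_1I_p+\frac{M_0-M_1}{3}\{(e_1-e_2)(e_1-e_2)^T+(e_2-e_q)(e_2-e_q)^T\}.
\]
The matrix in braces has nonzero eigenvalues $1$ and $3$ and annihilates $u$. Hence $\Sigma_0\in\calB_{p,k}$ and $u^T\Sigma_0u=M_1$. Write $\Sigma=(\sigma_{ij})$. Since $u^TB_k^{(\epsilon)}(\Sigma)u\ge u^T\Sigma u-2\sigma_{1q}/3$,
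\begin{equation}\label{eq:fail}
L_0\{B_k^{(\epsilon)}(\Sigma),\Sigma_0\}+\Big|\frac{u^T\Sigma u}{M_1}-1\Big|\ge\frac{2}{3M_1}(-\sigma_{1q})_+ .
\end{equation}

By (F1), $u^T\Sigma u/M_1$ is distributed as $(a/M_1+\chi_n^2)/\chi^2_{n^*}$, with independent chi-square variables. Since $a\le M_1$, $n\ge60$ and $0<n^*-n\le n^{1/2}$, the Cauchy--Schwarz inequality gives
\[
E\Big(\frac{u^T\Sigma u}{M_1}-1\Big)^2\le\{E(a/M_1+\chi_n^2-\chi_{n^*}^2)^4\}^{1/2}\{E(\chi_{n^*}^2)^{-4}\}^{1/2}\le\frac Cn .
\]
On the index set $\{1,q\}$, both $A_n$ and $\Sigma_0$ are diagonal, so the marginal law of $\sigma_{1q}$ is symmetric about zero. The two diagonal entries of $\Sigma_0$ there are at least $M_0/3$. By Jensen's inequality and $n^*\le2n$,
\[
E(-\sigma_{1q})_+^2=\frac12E\sigma_{1q}^2\ge\frac12E\Big(\frac{nS_{1q}}{n^*-2}\Big)^2\ge\frac{M_0^2}{72n}.
\]
Taking $L^2$ norms in \eqref{eq:fail} gives $(EL_0^2)^{1/2}\ge(c\kappa-C)n^{-1/2}$, which proves (ii).
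\end{proof}

\begin{thebibliography}{99}
\bibitem[Bickel and Levina(2008)]{BL08} Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. \emph{Ann. Statist.} 36, 199--227.
\bibitem[Bien et al.(2016)]{BBX16} Bien, J., Bunea, F. and Xiao, L. (2016). Convex banding of the covariance matrix. \emph{J. Amer. Statist. Assoc.} 111, 834--845.
\bibitem[Cai and Yuan(2012)]{CY12} Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. \emph{Ann. Statist.} 40, 2014--2042.
\bibitem[Cai et al.(2010)]{CZZ10} Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38, 2118--2144.
\bibitem[Chen and Sanz-Alonso(2024)]{CS24} Chen, J. and Sanz-Alonso, D. (2024). Precision and Cholesky factor estimation for Gaussian processes. arXiv:2412.08820.
\bibitem[Cycon et al.(1987)]{CFKS87} Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). \emph{Schr\"odinger Operators}. Springer.
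\bibitem[Davies and Kovac(2001)]{DK01} Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.
\bibitem[Dunson and Neelon(2003)]{DN03} Dunson, D. B. and Neelon, B. (2003). Bayesian inference on order-constrained parameters in generalized linear models. \emph{Biometrics} 59, 286--295.
\bibitem[Frick et al.(2014)]{FMS14} Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Statist. Soc. B} 76, 495--580.
\bibitem[Gupta and Nagar(2000)]{GN00} Gupta, A. K. and Nagar, D. K. (2000). \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC.
\bibitem[Huang et al.(2026)]{HIT26} Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.
\bibitem[Kelner et al.(2020)]{KKMM20} Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. \emph{Advances in Neural Information Processing Systems} 33.
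\bibitem[Lee and Lee(2018)]{LL18} Lee, Kyoungjae and Lee, J. (2018). Optimal Bayesian minimax rates for unconstrained large covariance matrices. \emph{Bayesian Anal.} 13, 1215--1233.
\bibitem[Lee and Lee(2021)]{LL21} Lee, Kwangmin and Lee, J. (2021). Post-processed posteriors for sparse covariances and its application to global minimum variance portfolio. arXiv:2108.09462.
\bibitem[Lee et al.(2020)]{LLL20} Lee, K., Lee, K. and Lee, J. (2020). Post-processed posteriors for banded covariances. arXiv:2011.12627.
\bibitem[Lee et al.(2021)]{LLL21} Lee, K., Lee, K. and Lee, J. (2021). Estimation of conditional mean operator under the bandable covariance structure. arXiv:2103.06420.
\bibitem[Lieb and Solovej(2001)]{LS01} Lieb, E. H. and Solovej, J. P. (2001). Ground state energy of the one-component charged Bose gas. \emph{Comm. Math. Phys.} 217, 127--163.
\bibitem[Sun et al.(2026)]{SCQ26} Sun, H.-X., Chen, S. X. and Qiu, Y. (2026). Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989.
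\bibitem[Thompson(1963)]{T63} Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.} 14, 438--443.
\bibitem[Vershynin(2018)]{V18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Xiao and Bunea(2014)]{XB14} Xiao, L. and Bunea, F. (2014). On the theoretic and practical merits of the banding estimator for large covariance matrices. arXiv:1402.0844.
\end{thebibliography}

\end{document}
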